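# Exponential Lower Bounds for Mixed Integer Relaxations of Binary Single Deletion Codes with Sparse Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Varshamov–Tenengolts (VT) code $VT_0(n)$ is conjectured to be a largest binary single deletion code. No (2019) improved the Linear Programming (LP) upper bound for $n=11,12$ by keeping a few variables binary. We show how far this Mixed Integer Linear Programming (MILP) approach can go. There is a constant $\delta>0$ such that the following holds for all sufficiently large $n$. Add to the LP *every* valid inequality with at most $\delta n^2$ variables, and require any $1.452^n$ integer linear forms to take integer values. The optimum is then still at least $|VT_0(n)|+1.452^n$. Moreover, a branch-and-bound proof of the conjecture that branches on variables and solves such a program at each leaf needs at least $2^{1.452^n}$ leaves. The main step shows that sparse inequalities cannot cut off certain perturbations of the average of the VT codes. An explicit inequality shows that the order $n^2$ is best possible for this step.

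**Keywords:** deletion channel; cutting planes; mixed integer programming; Varshamov–Tenengolts code

## 1. Introduction

The VT codes [1] correct one deletion and are asymptotically largest [2]. Whether $VT_0(n)$ is exactly largest for every block length $n$ is an old question, surveyed by Sloane [3]. We write $V_n=|VT_0(n)|$.

The best upper bounds come from relaxing a maximum independent set problem. Kulkarni and Kiyavash introduced an LP with one constraint for each insertion ball [4]. No kept a greedily chosen set of its variables binary, and obtained the bounds 173 for $n=11$ and 320 for $n=12$ [5]. Fewer than a hundred binary variables were needed. Nakasho et al. then gave further constraints to an integer programming solver and settled the case $n=11$ [6]. These results suggest that a few integer variables, together with good cuts, might suffice in general.

For the plain LP, the situation was recently clarified by Chee, Vu and Vu [7]. Its optimum exceeds $V_n$ by $\Omega(1.452036^n/n)$ and by $O(1.48208^n)$. It follows quickly that the program of [5] needs exponentially many binary variables, since setting a variable to zero costs at most one. This reasoning does not apply to cuts. There are far more clique, odd cycle and other local inequalities than the size of the gap, so we cannot pay for them one at a time. Furthermore, the fractional solutions in [7] meet every insertion ball constraint with equality, so they leave no slack.

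In this paper, we show that an exponential gap survives all valid inequalities with at most $\delta n^2$ variables, imposed simultaneously and with arbitrary real coefficients. Here $\delta$ is a small constant and $n$ is large. Such relaxations are called sparse closures [8]. For comparison, every clique inequality has at most $n+1$ variables. We then deduce lower bounds on the number of integrality constraints and on the size of branch-and-bound trees.

We take the numerical constant, which is computer-assisted, and a product construction from [7]. The new ingredient is a local rounding theorem (Theorem 4). It uses the fact that two non-confusable words have boundedly many common neighbors unless they contain long alternating substrings. This is a local form of the $c$-closure property of Fox et al. [9]. Our results neither assume nor decide the optimality of $VT_0(n)$, and they do not cover the Lovász theta number.

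Section 2 collects known facts. Section 3 states and proves the lower bounds. Section 4 applies them to the sub-problems proposed in [5], and shows that the rounding theorem is sharp up to a constant factor. Section 5 concludes.

### Notation

Words are binary. The sets $\mathcal B_D(x)$ and $\mathcal B_I(x)$ consist of the words obtained from $x$ by one deletion and by one insertion, respectively. The VT-weight of $x$ is $v(x)=\sum_i ix_i$.

For a vector $X$ indexed by words, let $X(A)=\sum_{x\in A}X_x$, and let $|X|$ be the sum of all its entries. A substring is contiguous, and it is *alternating* if consecutive symbols differ. A word is *$L$-tame* if it has no alternating substring longer than $L$. We always take $L\ge2$.

## 2. Preliminaries

### 2.1. Single Deletion Codes

Two distinct words of length $n$ are *adjacent* if their deletion balls meet. A *code* is an independent set of this graph. The elements of $\mathcal B_D(x)$ correspond bijectively to the runs of $x$. We need two results on sequence reconstruction.

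**Lemma 1.**

1. *([10]) Two distinct words of length $n-1$ have at most two common supersequences of length $n$.*
2. *([11]) For $n\ge7$, two distinct nonadjacent words of length $n$ have at most six common subsequences of length $n-2$.*

### 2.2. Varshamov–Tenengolts Codes

Let $VT_a(n)=\{x\in\{0,1\}^n: v(x)\equiv a \pmod{n+1}\}$. For $y$ of length $n-1$, the ball $\mathcal B_I(y)$ has $n+1$ words. Their VT-weights are $v(y),v(y)+1,\dots,v(y)+n$, and the extremes belong to $y0$ and $y1$ ([5], Lemma 5).

Thus the VT-weights of adjacent words differ by at least 1 and at most $n$. The $n+1$ sets $VT_a(n)$ are codes that partition $\{0,1\}^n$, and each meets every insertion ball exactly once. The formula for $V_n$ in [3] gives

$$V_n=\frac1{2(n+1)}\sum_{\text{odd }d\mid n+1}\phi(d)2^{(n+1)/d}\le\frac{2^n}{n+1}+2^{(n+1)/3}.\tag{1}$$

### 2.3. LP Relaxation and Balanced Functions

The LP of [4] maximizes $|X|$ subject to $X\ge0$ and $X(\mathcal B_I(y))\le1$ for all $y\in\{0,1\}^{n-1}$.

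Following [7], a function on the words of a given length is *balanced* if it sums to zero on every insertion ball. The *separated product* of $g$ and $g'$ is defined by
$$(g\star g')(u\,b\,u')=g(u)g'(u'),\qquad b\in\{0,1\}.$$
Its mean is the product of the two means. Let $\beta_M$ be the largest mean of a balanced function $\{0,1\}^{M-1}\to[-1,1]$.

**Lemma 2.** *([7], Lemma 5.3 and Theorem 1.4) The separated product of balanced functions is balanced. The limit $\beta=\lim_{M\to\infty}\beta_M^{1/M}$ exists, and $\beta>0.726018$.*

We also use the balanced function from [7] given by
$$f(00)=f(11)=1,\qquad f(01)=-1,\qquad f(10)=0.$$
Its mean is $1/4$. Note that $f\star f$ vanishes on both alternating words of length five.

### 2.4. Sparse Cuts

A vector $X$ is *realizable* on a set $T$ of words if there is a random code $I\subseteq T$ with $\Pr(x\in I)=X_x$ for all $x\in T$. Let $P_n(t)$ be the set of vectors that are realizable on every $T$ with $|T|\le t$.

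A linear inequality is *valid* if the indicator vector of every code satisfies it. By convex separation, $P_n(t)$ is exactly the set defined by all valid inequalities with at most $t$ nonzero coefficients. For $t\ge n+1$, these include the LP constraints.

## 3. Mixed Integer Linear Programming with Sparse Cuts

### 3.1. Main Results

A *fixing* is a pair $F=(F_0,F_1)$ of disjoint sets of words in which $F_1$ is a code. Its size is $|F_0|+|F_1|$. For an integer matrix $\Pi$ with $k$ rows, let $\mathrm{MILP}_n(t,\Pi,F)$ be the value of

$$\begin{aligned}\max_X\quad&|X|\\ \text{s.t.}\quad&X\in P_n(t),\qquad \Pi X\in\mathbb Z^k,\\ &X_x=0\ \text{ for }x\in F_0,\qquad X_x=1\ \text{ for }x\in F_1.\end{aligned}$$

The program of [5] uses only the LP constraints, takes unit vectors as the rows of $\Pi$, and has $F=(\emptyset,\{0^n,1^n\})$. General rows also cover split cuts, including Gomory cuts, because each such cut is derived from the integrality of one integer linear form.

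Throughout, $\lambda$ is a fixed number with $1.452\le\lambda<2\beta$. By Lemma 2, we may take $\lambda=1.452$.

**Theorem 1.** *There is $\delta>0$ such that, for all sufficiently large $n$, some $X\in P_n(\delta n^2)$ satisfies $|X|\ge V_n+\lambda^n$.*

**Theorem 2.** *There is $\delta>0$ such that, for all sufficiently large $n$,*
$$\mathrm{MILP}_n(\delta n^2,\Pi,F)\ge V_n+\lambda^n$$
*whenever $\Pi$ has at most $\lambda^n$ rows and the fixing $F$ has size at most $\lambda^n$.*

In particular, the sequential algorithm of [5] cannot reach the target $V_n+1$ within $\lambda^n$ iterations, whatever selection rule it uses. The plain LP already gives $V_n+O(1.48208^n)$. Thus all the cuts and integrality constraints in Theorem 2 can at best lower the base from 1.48208 to 1.452.

Next, consider a binary tree whose root carries a fixing, and whose inner nodes each branch into $X_x=0$ and $X_x=1$ for some word $x$. Call a leaf *closed* if its program, with $t=\delta n^2$ and some $\Pi$ having at most $\lambda^n$ rows, is infeasible or has value below $V_n+\lambda^n$. The matrix $\Pi$ may depend on the leaf.

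**Theorem 3.** *There is $\delta>0$ such that the following holds for all sufficiently large $n$. If the fixing at the root has size at most $\lambda^n$ and every leaf is closed, then the tree has at least $2^{\lambda^n}$ leaves.*

### 3.2. Common Neighbors and Cliques

For words $x$ and $s$ of lengths $n$ and $n-2$, let
$$m(x,s)=|\mathcal B_D(x)\cap\mathcal B_I(s)|.$$

**Lemma 3.** *Let $s$ be a subsequence of $x$.*

1. *If $s$ arises by deleting two consecutive equal symbols, then $m(x,s)=1$.*
2. *If $s$ arises by deleting two consecutive distinct symbols, then $m(x,s)$ is the length of the maximal alternating substring of $x$ containing them.*
3. *Otherwise, $m(x,s)=2$.*

**Proof.** Call a pair of positions $i<j$ *good* if deleting them gives $s$. Then $m(x,s)$ is the number of runs of $x$ that contain a member of a good pair.

Let $p$ be the least index with $x_p\ne s_p$, or $p=n-1$ if there is none. Let $q$ be the greatest index with $x_q\ne s_{q-2}$, or $q=2$ if there is none. A good pair has $i\le p$, and
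$$x_k=s_k=x_{k+1}\qquad\text{for } i\le k<\min(p,j-1).$$
Hence $x$ is constant on $[i,\min(p,j-1)]$. Symmetrically, $j\ge q$ and $x$ is constant on $[\max(q,i+1),j]$. There are therefore two possibilities:

- $i$ lies in the run of $p$, and $j$ lies in the run of $q$.
- One of $(j-1,j)$ and $(i,i+1)$ is good and meets the same runs as $(i,j)$.

If no consecutive pair is good, every good pair meets exactly the runs of $p$ and $q$. These runs are distinct, since a good pair inside one run could be made consecutive. This proves the third case.

Otherwise, take a good consecutive pair, and let $[a,b]$ be the maximal interval containing it on which $x$ has period two. The good consecutive pairs are exactly those inside $[a,b]$. Deleting the last of them shows that $p=b-1$, and deleting the first shows that $q=a+1$. Thus $m(x,s)$ is the number of runs that meet $[a,b]$. This proves the first two cases. □

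A deletion turns an $L$-tame word into a $2L$-tame word, and a further insertion gives a $(4L+1)$-tame word. Hence **every neighbor of an $L$-tame word is $5L$-tame**.

**Lemma 4.** *Let $n\ge7$, let $x$ be $L$-tame, and let $x'\ne x$ be nonadjacent to $x$. Then $x$ and $x'$ have at most $300L^2$ common neighbors.*

**Proof.** If a common neighbor $w$ exists, then $x'$ is $25L$-tame. Choose $y\in\mathcal B_D(x)\cap\mathcal B_D(w)$ and $y'\in\mathcal B_D(x')\cap\mathcal B_D(w)$. These are distinct because $x$ and $x'$ are nonadjacent. Performing both deletions on $w$ gives a word $s\in\mathcal B_D(y)\cap\mathcal B_D(y')$, which is a common subsequence of $x$ and $x'$.

By Lemma 1, there are at most six choices of $s$. By Lemma 3, there are then at most $L$ choices of $y$ and $25L$ choices of $y'$. By Lemma 1 again, these leave at most two choices of $w$. □

A clique has distinct VT-weights, any two of which differ by at most $n$. It therefore has at most $n+1$ words.

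**Lemma 5.** *If $n$ is sufficiently large in terms of $L$, every clique $K$ of $n+1$ $L$-tame words is an insertion ball.*

**Proof.** The extreme VT-weights in $K$ differ by exactly $n$. The corresponding words are adjacent, so they are $y0$ and $y1$ for some $y$.

Suppose $K\ne\mathcal B_I(y)$. Since $K$ is a maximum clique, a word of $\mathcal B_I(y)\setminus K$ is nonadjacent to some word of $K$. Every word of $K\cap\mathcal B_I(y)$ is a common neighbor of these two, so $|K\cap\mathcal B_I(y)|\le300L^2$.

Let $x\in K\setminus\mathcal B_I(y)$ end in 0. A word of $\mathcal B_D(x)\cap\mathcal B_D(y1)$ is not $y$, so it is $s1$ with $s\in\mathcal B_D(y)$. Therefore $x=s10$. Likewise, a word of $K\setminus\mathcal B_I(y)$ ending in 1 is $s'01$ with $s'\in\mathcal B_D(y)$. Let $A$ and $A'$ be the sets of these words $s$ and $s'$.

Take distinct $s\in A$ and $s'\in A'$. A common subsequence of $s10$ and $s'01$ of length $n-1$ is $s1$ or $s'0$, according to its last symbol. Thus $s\in\mathcal B_D(s'0)$ or $s'\in\mathcal B_D(s1)$. In either case, from their first difference onward, one of $s,s'$ is the other shifted by one position. Every common suffix of $s$ and $s'$ is therefore constant.

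Call an element of $\mathcal B_D(y)$ *early* if it comes from a run other than the last two. Two early elements share a nonconstant suffix. Hence either one of $A,A'$ has no early element, or each has exactly one. If $y$ has $r$ runs, this gives $|A|+|A'|\le r+6$.

The word $y$ is $L$-tame, so it splits into at least $(n-1)/L$ maximal alternating substrings. Thus $r\le n-(n-1)/L$, and
$$|K|\le300L^2+n-\frac{n-1}{L}+6<n+1$$
for large $n$. This is a contradiction. □

### 3.3. Local Rounding

**Theorem 4.** *For every $L$ there is $\delta>0$ such that the following holds for all sufficiently large $n$. If $z:\{0,1\}^n\to[-1,1]$ is balanced and supported on $L$-tame words, then the vector*
$$X_x=\frac{1+z(x)/n}{n+1}\tag{2}$$
*belongs to $P_n(\delta n^2)$.*

**Proof.** Put $c=300(125L)^2$ and $\delta=1/(48c)$. Note that $1/(2n)\le X_x\le1/n$ for all $x$.

Suppose the claim fails. Take an inclusion-minimal set $T$, with $|T|\le\delta n^2$, on which $X$ is not realizable. In this proof, neighbors and distances refer to the graph induced on $T$.

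A uniformly chosen VT code realizes the constant vector $1/(n+1)$. Hence $T$ contains a word $x$ with $z(x)\ne0$. Let $T_i$ be the set of words within distance $i$ of $x$. All words of $T_3$ are $125L$-tame, so Lemma 4 gives the following property.

$(*)$ *A word of $T_3$ has at most $c$ common neighbors with any other word nonadjacent to it.*

*Step 1: Every word of $T$ has at least $n$ neighbors.* Suppose $w$ has at most $n-1$. A random code realizing $X$ on $T\setminus\{w\}$ avoids them all with probability at least $1/n\ge X_w$. Adding $w$ on a suitable part of this event realizes $X$ on $T$, which is a contradiction.

*Step 2: Every code inside $T_3$ has at most $2\delta n$ words.* Otherwise, take $j=\lfloor2\delta n\rfloor+1$ of its words. By Step 1 and $(*)$, the union of their neighborhoods has size at least
$$jn-c\binom j2\ge j(n-c\delta n)>\delta n^2.$$
This exceeds $|T|$.

*Step 3: There is a large clique inside $T_2$.* Let $J$ be a largest code inside $T_2$. By maximality, it contains a word $w\in T_1$. All neighbors of $w$ lie in $T_2$. At most $c|J|\le n/24$ of them are adjacent to another word of $J$. The remaining neighbors are pairwise adjacent, since otherwise two of them could replace $w$ in $J$.

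Extend these neighbors and $w$ to a maximal clique $K$ of $T$. Then $K\subseteq T_2$ and $|K|\ge n/2$. Every word of $T\setminus K$ is nonadjacent to some word of $K$, so $(*)$ implies that
$$\text{every word of }T\setminus K\text{ has at most }c\text{ neighbors in }K.\tag{3}$$
Moreover, $X(K)\le1$. This is clear if $|K|\le n$. If $|K|=n+1$, it follows from Lemma 5 because $z$ is balanced.

*Step 4: Part of the clique can be removed and filled in again.* By (3), at most $c|T|\le n^2/48$ edges leave $K$. Let $K'$ consist of the words of $K$ with at most $n/12$ neighbors outside $K$. Then $|K'|\ge n/4$, and so $X(K')\ge1/8$.

By minimality, a random code $I$ realizes $X$ on $T\setminus K'$. Let $E$ be the event $I\cap K=\emptyset$. Since $K$ is a clique,
$$\Pr(E)=1-X(K\setminus K')\ge X(K').$$
Call $a\in K'$ *available* if $E$ occurs and $a$ has no neighbor in $I$. We claim that every nonempty $A\subseteq K'$ satisfies
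$$\Pr(\text{some word of }A\text{ is available})\ge X(A).\tag{4}$$

Suppose first that $|A|>n/24$. The words of $I$ with a neighbor in $K$ lie in $T_3$, so there are at most $2\delta n$ of them. On $E$, they are adjacent to at most $2c\delta n=n/24$ words of $K$, by (3). Thus some word of $A$ is available whenever $E$ occurs, and (4) follows.

Suppose next that $|A|\le n/24$. Any single $a\in A$ is available with probability at least
$$\Pr(E)-\frac n{12}\cdot\frac1n\ge\frac18-\frac1{12}=\frac1{24}\ge X(A).$$
This proves (4).

Now regard each outcome of $I$ as a supply equal to its probability, and each $a\in K'$ as a demand $X_a$. An outcome may serve the words that are available in it. Inequality (4) is Hall's condition for this transportation problem, so all demands can be met. Equivalently, we can add to $I$ at most one available word, at random, so that each $a\in K'$ is added with probability exactly $X_a$. The resulting code realizes $X$ on $T$. This contradicts the choice of $T$. □

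**Proof of Theorem 1.** Choose $\rho$ with $\lambda/2<\rho<\beta$. By Lemma 2, there is $M_0$ such that $\beta_{M-6}/16\ge\rho^M$ for all $M\ge M_0$. If $g$ attains $\beta_{M-6}$, then $g\star f\star f$ is a balanced function from $\{0,1\}^{M-1}$ to $[-1,1]$. It has mean at least $\rho^M$, and it vanishes on alternating words.

Write $n+1$ as a sum of integers $M\in[M_0,2M_0)$, and let $z$ be the separated product of the corresponding functions. Then $z$ is balanced and has mean at least $\rho^{n+1}$. In a word of its support, no alternating substring contains a whole block. The support is therefore $4M_0$-tame.

By Theorem 4, the vector (2) lies in $P_n(\delta n^2)$, where $\delta$ depends only on $M_0$. By (1),
$$|X|-V_n\ge\frac{2^n\rho^{n+1}}{n(n+1)}-2^{(n+1)/3}\ge\lambda^n$$
for large $n$. □

### 3.4. Integer Variables and Branching

Olson's theorem states that, for a prime $p$, every sequence of more than $k(p-1)$ elements of $(\mathbb Z/p\mathbb Z)^k$ has a nonempty subsequence with sum zero [12]. Paat, Weismantel and Weltge used it to compare optimal solutions of mixed integer programs [13]. We use it in a similar way.

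**Lemma 6.** *Let $t\ge n+1$, let $X\in P_n(t)$, let $\Pi$ have $k$ rows, and let $F$ be a fixing. Let $F_0'$ consist of the words of $F_0$ with no neighbor in $F_1$. Then*
$$\mathrm{MILP}_n(t,\Pi,F)\ge|X|-|F_0'|-n|F_1|-k-1.$$

**Proof.** Obtain $Y$ from $X$ by setting to zero the entries on $F_0$, on $F_1$, and on the neighbors of $F_1$. A word and its neighbors are covered by at most $n$ insertion balls. Hence $|Y|\ge|X|-|F_0'|-n|F_1|$.

Take a prime $p>2^n$. Form a sequence containing, for each word $x$, exactly $\lfloor pY_x\rfloor$ copies of column $x$ of $\Pi$, reduced modulo $p$. By Olson's theorem, a longest zero-sum subsequence omits at most $k(p-1)$ terms. Let $pY'_x$ be the number of copies of column $x$ that it retains. Then
$$0\le Y'\le Y,\qquad \Pi Y'\in\mathbb Z^k,\qquad |Y'|\ge|Y|-1-k.$$

Let $X'$ be the sum of $Y'$ and the indicator vector of $F_1$. It respects $F$, and $\Pi X'$ is integral. To realize $X'$ on a set $T$ with $|T|\le t$, start with a random code realizing $X$ on $T$. Keep each of its words $x$ with probability $Y'_x/X_x$, and add $F_1\cap T$. The result is a code because $Y'$ vanishes on the neighbors of $F_1$. Thus $X'$ is feasible. □

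**Proof of Theorems 2 and 3.** Choose $\mu$ with $\lambda<\mu<2\beta$, and take $\delta$ and $X$ from Theorem 1 with $\mu$ in place of $\lambda$. If $|F_0'|+|F_1|\le2\lambda^n$ and $k\le\lambda^n$, then Lemma 6 gives
$$\mathrm{MILP}_n(\delta n^2,\Pi,F)\ge V_n+\mu^n-(2n+1)\lambda^n-1\ge V_n+\lambda^n\tag{5}$$
for large $n$. This proves Theorem 2.

For Theorem 3, we use a standard adversary argument (compare [14]). Walk down from the root as follows.

- If the branching variable is already fixed, follow its value.
- Otherwise, if its word has a neighbor fixed to 1, follow the branch 0.
- In all other cases, toss a fair coin.

The words fixed to 1 always form a code. Only a coin toss can increase $|F_0'|+|F_1|$, and it does so by at most one. By (5), the walk needs more than $\lambda^n$ tosses to reach a closed leaf. Each leaf is therefore reached with probability at most $2^{-\lambda^n}$. These probabilities sum to one, which proves the bound. □

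## 4. Range of the Lower Bounds

### 4.1. Sub-Problems of Bounded VT-Weight

In [5], the optimality of $VT_0(n)$ is divided into sub-conjectures. Each concerns codes inside $\{x:v(x)\le W\}$ for a certain cutoff $W\le n(n+1)/2$. The conjectured optimum is the size of a part of a VT code, so it is at most $V_n$. Our lower bounds also apply to the larger of these sub-problems.

**Corollary 1.** *For all sufficiently large $n$ and all $W\ge0.46\,n(n+1)$, Theorems 2 and 3 apply to the fixing $F_0=\{x:v(x)>W\}$, $F_1=\emptyset$.*

**Proof.** The complement of a word in $F_0$ has VT-weight at most $U=0.04(n+1)^2$. For every $\tau>0$,
$$|F_0|\le e^{\tau U}\prod_{i\ge1}(1+e^{-\tau i})\le\exp\Big(\tau U+\frac{\pi^2}{12\tau}\Big).$$
The best choice of $\tau$ gives $|F_0|\le e^{\pi\sqrt{U/3}}<1.44^{n+1}$. This is less than $\lambda^n$ for large $n$. □

### 4.2. A Cut with at Most $n^2/2$ Variables

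The order $n^2$ in Theorem 4 cannot be raised. The obstruction is an analogue of the odd-set inequalities of Edmonds [15].

**Theorem 5.** *Let $n\equiv5\pmod6$. There is a valid inequality with at most $n^2/2$ variables that every $VT_a(n)$ satisfies with equality, and that the vector (2) violates for some balanced $z:\{0,1\}^n\to[-1,1]$ supported on 9-tame words.*

**Proof.** Let $s$ consist of the first $n-2$ symbols of $00110011\cdots$. Summing the LP constraints over the $n$ words $y\in\mathcal B_I(s)$ gives $\sum_xm(x,s)X_x\le n$. Since $n$ is odd, the inequality
$$\sum_x\Big\lfloor\frac{m(x,s)}2\Big\rfloor X_x\le\frac{n-1}2\tag{6}$$
is valid.

Let $O$ be the set of words with odd $m(x,s)$, and write $s=0w$. By Lemma 3, we have $m(x,s)=1$ exactly when $x$ is obtained by inserting $00$ or $11$ into $s$. If $s$ has $j$ ones, there are $(j+1)+(n-1-j)=n$ such words.

Any other word of $O$ is obtained by lengthening by two a maximal alternating substring of $s$ of odd length. The only such substring is the first symbol, and it gives the word $010w$. Hence $|O|=n+1$. Also, $\sum_xm(x,s)=n(n+1)$, so at most $n^2/2$ words have $m(x,s)\ge2$.

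If $X$ meets all LP constraints with equality, the left side of (6) is $(n-X(O))/2$. Thus the average of the VT codes satisfies (6) with equality, and so does each of them. The vector (2) violates (6) exactly when $\sum_{x\in O}z(x)<0$.

Let $f'$ be $f$ with its values at $01$ and $10$ exchanged, and put $h=f'-f$. Both are balanced. We have $h(01)=1$, $h(10)=-1$ and $h(00)=h(11)=0$. Define
$$g=f\star f\star f'\star f'\star f\star f\star\cdots$$
with $(n-2)/3$ factors. The successive blocks of $w$ that $g$ reads are $01,00,10,11,01,\dots$, so $g(w)=\pm1$.

Put $z=-g(w)\,(h\star g)$. Its support is 9-tame, because $f\star f$ and $f'\star f'$ vanish on alternating words. The only words of $O$ that begin with two distinct symbols are $010w$ and $011w$. Therefore $\sum_{x\in O}z(x)=-2$. □

Theorem 5 shows that Theorem 4 is sharp up to a constant factor. It does not show that cuts of this size close the gap in Theorem 1.

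## 5. Conclusions

For large block lengths, the LP bound on single deletion codes stays at least $1.452^n$ above $|VT_0(n)|$ after adding all valid inequalities with at most $\delta n^2$ variables and any $1.452^n$ integrality constraints. Removing this excess by branching on variables, if it can be removed at all, takes doubly exponentially many leaves. Our constants are not optimized, and the results say nothing about small cases such as $n=12$.

Two questions remain. The first is whether an exponential gap survives all valid inequalities with $n^C$ variables, for every fixed $C$. Inequality (6) shows that the fractional solution would then have to be chosen more carefully. The second is whether the Lovász theta number has an exponential gap. The answer would indicate how far the mixed integer semidefinite approach suggested in [5] can go.
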